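# A sharp computational threshold for Boolean mass balance in reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the value of the chemical potential $\theta$ at which the solutions of the Boolean Soft Mass Balance problem cease to be efficiently accessible, on arbitrary networks whose reactions have at most two substrates and two products. For $\theta>\log4$ they can be approximately counted and sampled in polynomial time, whatever the loops and the metabolite degrees. For $\theta<\log4$ the partition function is NP-hard to approximate even within an exponential factor, and no efficient sampler exists unless NP = RP. Above the threshold, Belief Propagation is asymptotically exact on random reaction networks, away from the parameters at which the largest solution jumps. Below it there are locally tree-like networks whose free energy is not determined by their local structure. For single-product reactions with up to $k\ge2$ substrates the threshold is $k\log k-(k-1)\log(k-1)$. For Hard Mass Balance we prove that both regimes exist, without locating their boundary.

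## I. Introduction

The steady states of a metabolic network are constrained by its stoichiometry, and many reactions are silent in any one of them. This has motivated Boolean descriptions, which record only whether a reaction runs and whether a compound is available [1]. Seganti, De Martino and Ricci-Tersenghi [2] cast mass balance in this form. They defined two constraint satisfaction problems, Soft and Hard Mass Balance (Soft-MB and Hard-MB), and weighted each solution by a chemical potential $\theta$ per active reaction. Their aim was a method for sampling this measure, eventually on real networks [2,3]. On random networks, the Bethe approximation revealed first order transitions and hysteresis.

Real networks have short loops and highly connected metabolites, so nothing guarantees that this approximation applies to them. The basic question is therefore whether the measure can be sampled efficiently by any method. For the hard-core gas on graphs of bounded degree the analogous question has a classical answer: the computational threshold is the uniqueness threshold on the regular tree [4,5]. That criterion is of no use here. An inactive boundary can switch off a tree of reactions of any depth, at any $\theta$.

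In this paper we show that Soft-MB nevertheless has a sharp computational threshold. For the reaction types of [2] it equals $\log4$. It marks the point at which a tree of reactions, fed at all its leaves, loses the ability to deliver its product.

Soft-MB constraints are dual Horn clauses, and unrestricted formulas of this kind are hard to count approximately [6]. Efficient algorithms are known for edge covers and for monotone formulas of small degree [7]. The closest result known to us concerns ferromagnetic two-spin systems of unbounded degree. There an algorithm of Guo and Lu [8] nearly matches a hardness result [9] that is conditional on the difficulty of counting bipartite independent sets. We use computation trees [4,7,10], together with the potential method and its treatment of large degrees [11]. The simpler of our two potentials has the logarithmic form used in [8].

The problems are defined in Section II and the results are stated in Section III. All proofs are in the Appendix.

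## II. Problem statement

### A. Reaction networks

A network is a directed bipartite graph with $N$ reactions and $M$ metabolites. Each reaction has a set of substrates and a disjoint set of products. Some metabolites are *nutrients* and are always available. The network has *type* $(k,\ell)$ if every reaction has at most $k$ substrates and $\ell$ products, and it is *bimolecular* if it has type $(2,2)$. Metabolite degrees are unrestricted.

The random reaction network (RRN) of [2] has $N=\lfloor\lambda M/(1+q)\rfloor$ independent reactions. Each has two substrates with probability $q$ and one otherwise, and independently likewise for products. These are distinct, uniformly chosen metabolites. A metabolite without producers is a nutrient with probability $\rho_{\rm in}$. We treat this choice as quenched.

### B. Constraints and computational tasks

Let $\nu_i=1$ if reaction $i$ is active and $\nu_i=0$ otherwise. A metabolite is available if it is a nutrient or has an active producer.

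- In **Soft-MB**, every substrate of an active reaction must be available.
- In **Hard-MB**, a metabolite must have an active producer if and only if it has an active consumer. Nutrients and sinks (metabolites without consumers) are exempt.

We also allow a set of *required* metabolites, such as biomass precursors, which must be available. The measure of interest is

$$P(\boldsymbol\nu)=\frac1Z\,z^{\sum_i\nu_i}\;\mathbf 1[\boldsymbol\nu\text{ is a solution}],\qquad z=e^\theta. \tag{1}$$

In computational statements $z$ is a fixed rational number.

We call a problem **tractable** if $Z$ can be computed deterministically with relative error $\varepsilon$ and, when $Z>0$, the measure (1) can be sampled with total variation error $\varepsilon$. Both must take time polynomial in $N+M$ and $1/\varepsilon$.

We call it **intractable** if approximating $Z$ within a factor $e^{cN}$ is NP-hard for some $c>0$, and no polynomial-time sampler has total variation error at most $1/2$ unless NP = RP.

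## III. Results

### A. Soft Mass-Balance

**Theorem 1.** *Soft-MB on bimolecular networks is tractable for $\theta>\log4$ and intractable for $\theta<\log4$.*

For general reactions set

$$z_k=\frac{k^k}{(k-1)^{k-1}},\qquad\theta_k=\log z_k.$$

**Theorem 2.** *Let $k\ge2$ and $\ell\ge1$. Soft-MB on networks of type $(k,\ell)$ is tractable for*

$$\theta>\theta_k+\frac{\ell-1}{4(k-1)}.$$

*It is intractable for $\theta<\theta_k$, even on acyclic networks of type $(k,1)$ with bounded degrees and no required metabolites. In particular $\theta_k$ is the exact threshold when $\ell=1$.*

To see where $\theta_k$ comes from, consider a tree of depth $h$ in which each reaction combines $k$ substrates into one product and the leaves are nutrients. The probability $p_h$ that the final product is available obeys

$$p_0=1,\qquad p_{h+1}=\frac{zp_h^k}{1+zp_h^k}. \tag{2}$$

A positive fixed point solves $zp^{k-1}(1-p)=1$, so one exists precisely when $z\ge z_k$. For smaller $z$ the final product becomes arbitrarily improbable, even if activity is rewarded. Such trees act as costs, with which one can encode optimization problems.

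The algorithmic half of Theorem 1 says that no other obstruction appears first. Loops, hubs, competition between producers and joint production are all harmless down to $\log4$.

### B. The Bethe approximation

Once the metabolite variables are eliminated, the Belief Propagation (BP) equations for Soft-MB read

$$R_{i\to m}=\frac1z\prod_{n\in\partial i\setminus m}\Phi_{n\to i},\qquad
\Phi_{n\to i}=\begin{cases}1+\dfrac{ST}{1-S}&n\text{ a substrate of }i,\\[2mm]1-S+ST&n\text{ a product of }i.\end{cases} \tag{3}$$

Here $R$ denotes the odds of inactivity. The quantities $S$ and $T$ are the products of $R_{j\to n}/(1+R_{j\to n})$ over the producers and the consumers $j\ne i$ of $n$, respectively. Nutrients send $\Phi=1$.

For the RRN put

$$G(x)=(1-q)x+qx^2,\qquad f(x)=\rho_{\rm in}e^{-\lambda}+1-e^{-\lambda G(x)},$$

and let $x_+$ be the largest fixed point of $f$ in $[0,1]$. We call the parameters *regular* if $x_+=0$ or $f(x)>x$ immediately below $x_+$. This excludes only the tangencies at which $x_+$ jumps.

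**Theorem 3.** *Consider Soft-MB.*

*(a) Let $(\lambda,q,\rho_{\rm in})$ be regular and $\theta>\log4$. On the Galton–Watson tree that is the local limit of the RRN, the BP marginals started from $\Phi\equiv1$ converge almost surely. The empirical laws of the exact reaction and metabolite marginals of the RRN converge in probability to the laws of these limits. The mean activity $\bar\nu(\theta)$ given by BP is continuous on $(\log4,\infty)$, and in probability*

$$\frac{\log Z}N\longrightarrow\theta\,G(x_+)+\int_\theta^\infty\big[G(x_+)-\bar\nu(\theta')\big]\,d\theta'. \tag{4}$$

*(b) Let $\theta<\log4$. There are two sequences of bimolecular networks with diverging girth and the same local limit, along which the values of $N^{-1}\log Z$ stay a positive distance apart. In all these networks the all-active configuration is a solution.*

Thus, for regular parameters, any equilibrium first order transition of Soft-MB on the RRN occurs at $\theta\le\log4$.

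### C. Hard Mass-Balance

**Theorem 4.** *Hard-MB on bimolecular networks is tractable for $\theta>\theta_4+\frac14\simeq2.50$ and intractable for $\theta<\frac12\theta_4\simeq1.12$.*

In particular, uniform sampling ($\theta=0$) is intractable for both problems.

## IV. Outlook

For bimolecular Soft-MB, the worst-case complexity of the sampling problem posed in [2] is settled at every $\theta$ except $\log4$ itself. The algorithm also applies after conditioning on knockouts or on reactions known to be active. The exponent in our bound on its running time diverges at the threshold, and we make no claim of practical efficiency there.

Two further questions remain open. Hardness is a worst-case statement, and we have not decided whether the Bethe approximation is exact on typical RRNs below $\log4$. We have also not closed the gaps in Theorem 4 and in the remaining cases of Theorem 2.

## Appendix: Cavity approach on arbitrary networks

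### A. Exact cavity equations

An *instance* of Soft-MB is a network in which each metabolite is free (unconstrained), ordinary or required. Solutions are closed under union. To find the largest one, $F^*$, repeatedly delete any reaction with a non-free substrate that has no remaining producer. The instance is feasible if and only if what remains produces every required metabolite.

In a feasible instance, call a reaction *live* if it belongs to $F^*$ and *dead* otherwise. A live reaction is *essential* if deleting it destroys feasibility, and *open* if not. These properties can be tested in polynomial time. Dead reactions are always discarded.

Conditioning on $\nu_i=0$ deletes $i$. Conditioning on $\nu_i=1$ deletes $i$, makes its products free and makes its non-free substrates required. Both operations return an instance.

For an open reaction $i$, write

$$s=P(\nu_i=0),\qquad R=\frac s{1-s},\qquad t=\log\frac1s,\qquad L=\log\frac1R.$$

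List its non-free neighbours as $m_1,\dots,m_d$, substrates first. Let $I_j$ be the instance without $i$ in which $m_1,\dots,m_j$ keep their status, while $m_{j+1},\dots,m_d$ are modified as if $i$ were active. Then

$$R=\frac1z\prod_{j=1}^d\frac{Z(I_j)}{Z(I_{j-1})}.$$

The sequence $Z(I_j)$ first increases and then decreases. Its end terms are positive because $i$ is open, so all its terms are positive.

Make $m_j$ free in $I_j$. In the resulting instance, let $S$ be the probability that no producer of $m_j$ is active. Let $T$ be the conditional probability, given this event, that no consumer of $m_j$ is active. Set $T=0$ if $m_j$ was required or $S=0$. The original constraint at $m_j$ holds with probability $1-S+ST$. The modified one holds with probability $1-S$ for a substrate and $1$ for a product. Therefore, on any network,

$$R=\frac1z\prod_{\rm substrates}A\prod_{\rm products}B,\qquad A=1+\frac{ST}{1-S},\quad B=1-S+ST. \tag{5}$$

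By the chain rule, $S$ and $T$ are products of inactivity probabilities in smaller instances. A dead reaction contributes a factor $1$. An essential one contributes $0$, in which case that product needs no further expansion. Otherwise the open factors form a *group* of children of $i$. Repeating the construction gives a finite *computation tree*.

Since $m_j$ is free in its children's instances, a factor of $S$ has at most $k$ substrates and $\ell-1$ products in (5). We call it a *producer node*. A factor of $T$ has at most $k-1$ substrates and $\ell$ products, and we call it a *consumer node*. Missing neighbours count as factors $1$.

**Lemma 1.** *Let $r=1/(k-1)$ and $z\ge z_k$. Then $R\le rz_k/z$ at every node, and $R\le1/k$ at consumer nodes. Consequently*

$$S\in[0,\tfrac1k]\cup\{1\},\qquad T\in[0,\tfrac1{k+1}]\cup\{1\},\qquad S\ne1\text{ at substrates}. \tag{6}$$

*Proof.* Use induction on the number of reactions. At a substrate, $Z(I_{j-1})>0$ gives $S<1$. Hence $S\le1/k$ and $A\le1+r$. Also $B\le1$. Finally, $(1+r)^k=rz_k$ and $(1+r)^{k-1}=z_k/k$. ∎

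### B. Contraction

We measure errors in $t$ in units of a *tolerance*. This is a continuous function $e_P(s)\ge0$ on $(0,1/k]$ for producers, and $e_C(s)\ge0$ on $(0,1/(k+1)]$ for consumers. We set $e_P(1)=e_C(1)=0$. Since $dt=(1-s)\,dL$, the corresponding tolerance in $L$ is $\hat e(L)=e(s)/(1-s)$.

If $\log S$ and $\log T$ move with speeds at most $e_P(S)$ and $e_C(T)$, then $\log A$ and $\log B$ move with speeds at most

$$a=\frac x{1+x}\left[\frac{e_P(S)}{1-S}+e_C(T)\right],\qquad
\beta=\frac{S(1-T)\,e_P(S)+ST\,e_C(T)}B, \tag{7}$$

where $x=A-1$ and terms with a zero prefactor vanish. We call $a$ and $\beta$ *costs*, and write

$$u=\log\frac{1+r}A\ge0,\qquad v=\log\frac1B\ge0.$$

A product with $S=1$ and $T<1$ is called *exclusive*. For it $B=T$ and $\beta=e_C(T)$. Any other product is *shared*. For a shared product either $\beta=v=0$, or $S\le1/k$, $T\le1/(k+1)$ and

$$\beta=\frac w{1-w}\left[e_P(S)+\frac{T\,e_C(T)}{1-T}\right],\qquad w=S(1-T)=1-e^{-v}. \tag{8}$$

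A pair of tolerances is *admissible at* $z_0\ge z_k$ if the following hold.

1. Each satisfies $e(s)\le\log(1/s)$ and $e(s)+e(s')\le e(ss')$.
2. Each $\hat e(L)$ increases with slope bounded below by a positive constant.
3. For all inputs (6) with $R>0$, the total cost at a producer node is at most $\hat e_P(L)$, and at a consumer node at most $\hat e_C(L)$. Here $L$ is computed from (5) with $z=z_0$.

Give the root *weight* $1$. Give each member of a group of size $d$ the weight of its parent multiplied by $d+1$.

**Lemma 2.** *Suppose an admissible pair exists at $z_0$, and let $z_1>z_0$. There are $C,c>0$ with the following property for all $z\ge z_1$. If the values at some nodes of weight at least $H>1$ are replaced by arbitrary values in the domains of the tolerances, then the root's $S$'s, $T$'s and $R$ change by at most $CH^{-c}$.*

*Proof.* Let $\eta=\log(z_1/z_0)$. Conditions 2 and 3 bound the total cost by $\hat e(L-\eta)\le\hat e(L)-c_1\eta$ for some $c_1>0$.

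Add $\epsilon(e^{t/2}-1)$ to both tolerances. This preserves $e(s)+e(s')\le e(ss')$. The cost of a substrate or a shared product increases by $O(\epsilon)$, since $x\le2ST$ in the first case and $B\ge1/2$ in the second. The values $v$ sum to at most $L-\eta$, so the exclusive products add at most $\epsilon(e^{(L-\eta)/2}-1)$ in total. Meanwhile $\hat e(L)$ gains at least $\epsilon(e^{L/2}-1)$.

For small fixed $\epsilon$, the slack in condition 3 is thus at least $\epsilon(1-e^{-\eta/2})e^{L/2}$. The new $\hat e(L)$ lies between two positive multiples of $e^{L/2}$. Hence for some $\delta>0$

$$\text{total cost}\le(1-\delta)\,\hat e(L). \tag{9}$$

Moreover, the distance $|\int dL/\hat e(L)|$ between node values has finite diameter $D$.

Every node has $t\ge\log2$. In a group of size $d$ this gives $\sum_je(s_j)\le C_1d\,2^{-d/2}\,e(\prod_js_j)$. We may therefore choose $c>0$ so small that, for every $d\ge1$,

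$$(d+1)^c\sum_je(s_j)\le(1-\delta)^{-1}e\Big(\prod_js_j\Big). \tag{10}$$

We claim that a node of weight $\gamma$ moves by a distance at most $\Delta=D(\gamma/H)^c$. This is clear for replaced nodes. For any other non-root node, move its children at constant speed from their old to their new values. By induction and (10), each $\log S$ and $\log T$ moves with speed at most $\Delta/(1-\delta)$ times its tolerance. Integrating (9) proves the claim.

At the root, $s\,e(s)$ is bounded, so each $S$ and $T$ changes by $O(H^{-c})$. The factors in (5) are bounded and Lipschitz on the ranges (6). ∎

### C. Tolerances for general reactions

**Lemma 3.** *The pair $\hat e_P(L)=L+\log r$, $\hat e_C(L)=L$ is admissible at $z_0=z_ke^{(\ell-1)r/4}$.*

*Proof.* We have $L\le t$, $L(ss')\ge L(s)+L(s')$ and $\log r\le0$. Condition 1 follows, and condition 2 is clear.

For a substrate, convexity of $y\mapsto\log(1+e^y)$ gives

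$$a\le\frac x{1+x}\log\frac rx\le\log\frac{1+r}{1+x}=u.$$

For an exclusive product, $\beta\le v$. For a shared one, write $S/(1-S)=re^{-y}$. Use $T\log\frac{1-T}T<0.28$ and $1-w\ge1-S\ge\frac12$ in (8) to get $\beta\le w(y+0.56)$. Since $w\le v$ and $w\le re^{-y}$,

$$\beta-v\le re^{-y}(y-0.44)_+\le re^{-1.44}<r/4.$$

At $z_0$, equation (5) reads

$$\hat e_P(L)=(\ell-1)\tfrac r4+\sum u+\sum v,\qquad
\hat e_C(L)=\log k+(\ell-1)\tfrac r4+\sum u+\sum v$$

for the two kinds of node. Condition 3 follows because $\log k\ge r/4$. ∎

### D. Tolerances for bimolecular reactions

For $k=\ell=2$, Lemma 3 loses $1/4$ in $\theta$. The tree (2) is marginal at $z=4$, and a second product adds a cost of order $v\log(1/v)$ while increasing $L$ only by $v$. To absorb this cost we use a tolerance with infinite slope at $L=0$.

**Lemma 4.** *For $k=\ell=2$ the following pair is admissible at $z_0=4$:*

$$e_P(s)=\begin{cases}t&s\le\frac13,\\ \min\{t,\;2(1-s)\sqrt L\}&\frac13\le s\le\frac12,\end{cases}
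\qquad e_C(s)=\max\{0.8\,t,\;0.9\,t-0.25\}.$$

*Proof.* Put

$$E(L)=\frac t{1-s}=(1+R)\log(1+1/R).$$

Its derivative $E'(L)=1-R\log(1+1/R)$ increases from $1-\log2$ to $1$. We have $\hat e_P=\min\{E,2\sqrt L\}$ for $L\le\log2$ and $\hat e_P=E$ beyond. This is continuous because $E(\log2)<2\sqrt{\log2}$. Also

$$\hat e_C=\max\{0.8E,\;0.9E-0.25(1+R)\}\ \ge\ \max\{0.8E,\;0.9L-0.25\}. \tag{11}$$

Condition 2 follows. Condition 1 holds for $e_P$ because $ss'\le1/4$, and for $e_C$ because it is convex in $t$ and vanishes at $t=0$.

For condition 3 we bound every cost by straight lines.

*Step 1: substrates.* We show that for all $\kappa\ge0$

$$a\le\kappa u+g(\kappa),\qquad g(\kappa)=\max_u\Big[\sqrt{2u-3u^2}-\kappa u\Big]=\frac1{\kappa+\sqrt{\kappa^2+3}}. \tag{12}$$

Suppose $x>1/2$. Then $T=1$ and $\xi=1-2S\in[0,\frac13)$. We have $u=\log(1+\xi)$ and $a^2\le2(1-\xi)^2\operatorname{artanh}\xi$. Use $\operatorname{artanh}\xi\le\xi/\sqrt{1-\xi^2}$ and $\sqrt{(1-\xi)/(1+\xi)}\le e^{-\xi}\le(1+\xi/2)^{-2}$. With $u'=\xi/(1+\xi/2)\le u<\frac13$, these give

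$$a^2\le\frac{2\xi(1-\xi)}{(1+\xi/2)^2}=2u'-3u'^2\le2u-3u^2.$$

Suppose instead $x\le1/2$, so that $u\ge u_0=\log\frac43$. Since $\hat e_P(L)\le L+1$ and $e_C\le t$,

$$a\le\frac{x\,(1+\log(1/x))}{1+x}\le\frac{1+\log2}3<0.565<\sqrt{2u_0-3u_0^2}.$$

This proves (12) in both cases.

*Step 2: shared products.* The function $e_P(s)-\log(1/s)$ is nonincreasing. Indeed, on $[\frac13,\frac12)$ the derivative of $2(1-s)\sqrt L+\log s$ is $-2\sqrt L-1/(s\sqrt L)+1/s<0$. Hence $e_P(S)\le e_P(w)+\log(1-T)$.

Next consider $\log(1-T)+Te_C(T)/(1-T)$ on $(0,\frac13]$. It increases for $T\le e^{-2.5}$. Beyond that point its derivative has the sign of the decreasing function $0.8\log(1/T)-1.8(1-T)$. Its maximum is at $T\simeq0.1466$ and is below $0.106$. So (8) yields

$$\beta\le\frac w{1-w}\,\big(e_P(w)+0.11\big).$$

For $w\le\frac13$, call the right side $\beta_0(v)$. Its derivative

$$\beta_0'(v)=\frac{\log(1/w)+0.11}{1-w}-1 \tag{13}$$

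decreases from $\infty$ to $0.812\ldots$, so $\beta_0$ is concave.

For $\frac13\le w\le\frac12$, the function $2w\sqrt{\log((1-w)/w)}$ is decreasing. This gives $\beta\le0.5551+0.11(e^v-1)$ with $e^v\in[\frac32,2]$.

Consequently, for $\kappa\ge\frac12$,

$$\beta\le\kappa v+b(\kappa),\qquad b(\kappa)=\max\Big\{\max_{w\le1/3}\big[\beta_0(v)-\kappa v\big],\ \ 0.6101-\kappa\log\tfrac32\Big\}. \tag{14}$$

*Step 3: constants.* Let $h(\kappa)=\min_L[E(L)-\kappa L]$, so that $E(L)\ge\kappa L+h(\kappa)$. By convexity the minimum is at the unique root of $E'=\kappa$.

| $\kappa$ | $g\le$ | $b\le$ | $h\ge$ | minimizing $R$ |
|---|---|---|---|---|
| 0.5 | 0.435 | 0.408 | 1.295 | 0.398 |
| 0.625 | – | – | 1.143 | 0.218 |
| 0.8 | 0.370 | 0.286 | 0.789 | 0.0752 |
| 0.9 | 0.351 | 0.246 | 0.485 | 0.0277 |

In these rows the second term of (14) is the larger one. The first is maximized at $w=\frac13$ for $\kappa\le0.8$, and at $w\simeq0.289$ for $\kappa=0.9$.

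We also need

$$b(\kappa)\le W(\kappa):=\frac3{4\kappa^3+6\kappa}\le\frac1\kappa-2g(\kappa)\qquad(\kappa\ge1.2). \tag{15}$$

The second inequality holds because its right side equals $3/[\kappa(\kappa+\sqrt{\kappa^2+3})^2]$.

For $\kappa\ge1.2$ the first term of (14) is the larger one, as the choice $w=0.1864$ shows. At its maximizer, (13) gives $b=(1+\kappa)w-\kappa v\le v=-b'(\kappa)$. Hence $e^\kappa b(\kappa)$ is nonincreasing.

The function $e^\kappa W(\kappa)$ decreases up to the only real root $\kappa\simeq2.648$ of $2\kappa^3-6\kappa^2+3\kappa-3$, and then increases. Three comparisons therefore prove (15):

| interval $[\kappa_0,\kappa_1]$ | maximizing $w$ at $\kappa_0$ | $e^{\kappa_0}b(\kappa_0)\le$ | $\min e^\kappa W\ge$ |
|---|---|---|---|
| $[1.2,1.7]$ | 0.1864 | 0.541 | 0.549 |
| $[1.7,2.1]$ | 0.0977 | 0.488 | 0.493 |
| $[2.1,\infty)$ | 0.0607 | 0.464 | 0.469 |

*Step 4: producer nodes.* Here $L=u_1+u_2+v$.

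If the product is shared, the total cost is at most $\kappa L+2g(\kappa)+b(\kappa)$. The choice $\kappa=\frac12$ gives $L/2+1.278\le E(L)$. If $0<L\le\log2$, the choice $\kappa=L^{-1/2}>1.2$ and (15) give $2\sqrt L$. If $L=0$, let $\kappa\to\infty$.

If the product is exclusive, then $L\ge v\ge\log3$ and $\beta=\max\{0.8v,\,0.9v-0.25\}$. The total cost is at most

$$\max\{0.8L+0.740,\ 0.9L+0.452\}\le E(L)=\hat e_P(L).$$

*Step 5: consumer nodes.* Here $L=\log2+u+v_1+v_2$.

If both products are shared, the total cost is at most

$$\tfrac12(L-\log2)+g(\tfrac12)+2b(\tfrac12)\le\tfrac L2+0.905\le0.8\,(0.625L+1.143)\le0.8E(L).$$

Two exclusive products cost no more than a single one with $v=v_1+v_2$, by condition 1. It remains to treat one exclusive and one shared product.

If the exclusive cost is $0.9v-0.25$, the total is at most $0.9L-0.25$, because $g(0.9)+b(0.9)<0.9\log2$.

If it is $0.8v$, the total is at most

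$$0.8(L-\log2)+g(0.8)+b(0.8)\le0.8L+0.102.$$

For $L\ge3.55$ this is below $0.9L-0.25$. For $L\le3.55$ it is below $0.8E(L)$, because $E-L$ decreases and $E(3.55)-3.55>0.131$. In every case (11) completes the proof. ∎

### E. Counting and sampling

Assume the hypothesis of Lemma 2. Expand only the nodes of weight below $H$, and put $R=1/z$ at the first nodes of weight at least $H$.

Choose $p$ such that $2(k+\ell)d\le(d+1)^p$ for all $d\ge1$. Each node has at most $2(k+\ell)$ groups of children, so the sum of $(\text{weight})^{-p}$ over any generation is at most $1$. Thus at most $H^p(1+\log_2H)$ nodes are expanded, each in polynomial time. The rational numbers involved have length polynomial in the size of the tree. Lemma 2 then gives every marginal, with additive error $\varepsilon$, in time polynomial in $N+M$ and $1/\varepsilon$.

To sample, fix the reactions one at a time, using marginals of accuracy $\varepsilon/N$ and treating dead and essential reactions exactly. To count, use

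$$\frac{z^{|F^*|}}Z=\prod_{i\in F^*}P\big(\nu_i=1\mid\nu_j=1\text{ for all }j\in F^*,\ j<i\big).$$

Each factor is at least $1/2$ by Lemma 1, so additive accuracy gives relative accuracy. With Lemmas 4 and 3, this proves tractability in Theorems 1 and 2.

For Hard-MB, replace each non-exempt metabolite by two Soft-MB metabolites. One has the original producers and consumers, and the other has their roles exchanged. The solutions are unchanged, and a bimolecular network becomes one of type $(4,4)$. Tractability in Theorem 4 follows from Theorem 2.

### F. Hardness

As in [12], we reduce from an optimization problem. Let $\tau$ be the size of a minimum vertex cover of a cubic graph with $n$ vertices, so that $\tau\ge n/2$. For some $\varepsilon_0>0$ it is NP-hard to approximate $\tau$ within a factor $1+\varepsilon_0$ [13].

Let $z<z_k$. Then $p_h\to0$ in (2), so $\omega=p_h/(1-p_h)$ can be made arbitrarily small with a constant depth $h$. Choose a constant $K$ with $(1+z)^{-K}\le\omega$, and build a network as follows.

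- For each vertex $y$, take a copy of the tree (2), with final product $m_y$.
- For each edge $e=yy'$, add a metabolite $m_e$ and the reactions $m_y\to m_e$ and $m_{y'}\to m_e$.
- For each edge, add $K$ reactions from $m_e$ to new sinks.

Let $U$ be the set of vertices whose $m_y$ is available. Up to a known factor independent of $U$, its weight is

$$\omega^{|U|}\prod_e\Big[(1+z)^{-K}+(1+z)^{|e\cap U|}-1\Big]. \tag{16}$$

A covered edge contributes a factor in $[z,(1+z)^2]$, and an uncovered one contributes at most $\omega$.

Let $\tau(U)$ be $|U|$ plus the number of uncovered edges. Since $U$ extends to a cover of size at most $\tau(U)$, we have $\tau(U)\ge\tau$. The sum $\tilde Z$ of the weights (16) therefore satisfies

$$C^{-n}\omega^\tau\le\tilde Z\le C^n\omega^\tau,\qquad P\big(\tau(U)\ge\tau+\varepsilon n\big)\le\big(C^2\omega^\varepsilon\big)^n, \tag{17}$$

where $C$ depends only on $z$.

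Take $\varepsilon=\varepsilon_0/4$ and then $\omega$ small enough. An approximation of $Z$ within $e^n$ determines $\tau$ within $\varepsilon n$, and $N$ is a constant multiple of $n$. A sampler with error $1/2$ yields a cover of size at most $\tau+\varepsilon n$ with probability at least $1/4$. This proves intractability in Theorems 1 and 2.

For Theorem 3(b), take $k=2$ and apply the construction to two sequences of cubic graphs of diverging girth. The first is bipartite, so $\tau=n/2$. The second has independence ratio at most $6/13$, which is possible by [14], so $\tau\ge7n/13$. The resulting networks have the same local limit. For small $\omega$, (17) separates their free energies.

For Hard-MB, replace each reaction of the tree by the pair

$$m+n_1\to m'+n_2,\qquad m'+n_3\to m+n_4.$$

Here $m$ is the output of the pair, $m'$ occurs nowhere else, and $n_1,\dots,n_4$ are the outputs of four disjoint trees of the previous depth. At depth one they are omitted.

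The constraint at $m'$ forces the two reactions to be active together. An active pair balances $m$. Outside reactions either only consume $m$ or only produce it, so they can be active only if the pair is. Hence (2) holds with $k=4$ and with $z^2$ in place of $z$, and $p_h\to0$ when $z^2<z_4$.

The edge factor in (16) becomes $(1+z)^{-K}+[(1+z)^{|e\cap U|}-1][1-(1+z)^{-K}]$. Thus (17) still holds, and Theorem 4 follows.

### G. Random reaction networks

We prove Theorem 3(a). For the structural claims below we may attach all substrate and product slots independently, since with probability bounded away from zero no reaction then repeats a metabolite. In this section "available" refers to the largest solution.

*The largest solution.* By local convergence, the fraction of metabolites that survive $n$ rounds of the deletion procedure tends to $f^n(1)$. This decreases to $x_+$.

For the matching lower bound we explore as in [15]. Fix the product slots and the nutrients. Process the unavailable metabolites one at a time, revealing the substrate slots attached to each. If none is waiting, continue with arbitrary metabolites. The slots are revealed at independent uniform times.

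After $(1-x)M$ steps, each reaction thus survives independently with probability $x^{d}$, where $d$ is its number of substrates. The number of metabolites left unavailable is $(1-f(x))M+o(M)$. If $f(x)>x$, this is less than the number processed, so the deletion procedure has already stopped.

For regular parameters, the available fraction therefore tends to $x_+$ and $|F^*|/N\to G(x_+)$. Since the two bounds match, the network marked by its live reactions converges locally to the tree marked in the same way. The lower bound is unaffected by revealing and removing a bounded neighbourhood.

*The computation tree.* Fix $h$, and let $\mathcal B$ be the set of reactions within $h$ steps of a uniformly chosen root reaction. With high probability they span a tree. Call a substrate *outer* if it is first reached through a reaction at distance $h$.

Reveal $\mathcal B$ except for its outer substrate slots. These slots are asymptotically uniform and independent of the network without $\mathcal B$. Each outer substrate is thus available without $\mathcal B$ with probability $x_+-o(1)$. It is available in the full network with probability at most $x_++o(1)$. So, with high probability, every available outer substrate remains available when $\mathcal B$ is removed.

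On this event, consider any instance met in the first $h$ generations of the computation tree. In each branch of $\mathcal B$ not yet entered, the originally live reactions are still live. Indeed, every substrate they need is free, or supplied within that branch, or supplied from outside $\mathcal B$. The same branches supply the metabolites that the recursion has made required, so none of the reactions examined is essential.

Hence these $h$ generations coincide with the tree of live reactions around the root, stopped at nutrients. On them (5) is exactly the BP recursion (3).

*Conclusion.* Now $n$ BP iterations from $\Phi\equiv1$ give the exact root marginal of the Galton–Watson tree truncated at depth $n$ with free boundary. For fixed $h$ and large $n$, its live reactions within distance $h$ agree with those of the infinite tree.

Nodes of generation $h$ have weight at least $2^h$. By Lemmas 2 and 4, the BP marginal and the exact marginal in the RRN are therefore within $C2^{-ch}$ of the same function of the marked $h$-neighbourhood. Letting $h\to\infty$ proves both convergence statements for reactions.

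A non-nutrient metabolite is unavailable under (1) with probability $ST/(1-S+ST)$, computed after freeing it. Since $S=1$ or $S\le1/2$, the same argument applies to metabolites.

The approximation is uniform for $\theta\ge\theta_1>\log4$, so $\bar\nu$ is continuous. Finally,

$$\log Z=\theta|F^*|+\int_\theta^\infty\Big(|F^*|-\sum_i\langle\nu_i\rangle_{\theta'}\Big)\,d\theta'.$$

Lemma 1 bounds the integrand by $4Ne^{-\theta'}$, and dominated convergence gives (4). ∎
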